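# Minimax-Optimal Asymmetric Reinforcement Learning under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric actor-critic methods train a history-based policy with a critic that also receives the latent state. Such critics are unbiased, but this does not explain what the state is good for. We show that it can remove the statistical cost of partial observability. A history-state critic satisfies its Bellman equation even at histories that did not occur, so each transition can be relabeled with the history at which two candidate critics disagree most. Under Bellman completeness, this yields a model-free method that learns an $\varepsilon$-optimal policy in any POMDP from $\tilde O(C\log N/\varepsilon^2)$ episodes. Here $N$ is the size of the actor and critic classes, and $C$ measures the coverability of latent states alone. The rate is optimal up to logarithms, even among fully observable problems. We obtain related guarantees from logged data, and without completeness when the simulator can be reset. In contrast, exponentially many episodes can be necessary if the state is replaced by the exact belief, if the critics ignore the state, or if they are evaluated only at observed histories.

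## 1 Introduction

Agents that act from partial observations are often trained in simulators, where the latent state can be read. Asymmetric actor-critic gives this state to the critic and withholds it from the actor [19]. Baisero and Amato [6] showed that a critic of both history and state leaves the policy gradient unbiased. They left open why the state should help at all. They conjectured that it serves as a feature of the history, so that a state sampled from the belief would do equally well.

Unbiasedness cannot settle this question, because history values and Monte Carlo returns are also unbiased. The statistical obstacle in a POMDP is that there are exponentially many histories, and experience gathered after one seems to say little about another. Existing guarantees for general POMDPs use the state to fit a model of the dynamics and the sensor [15]. Actor-critic methods are attractive largely because they need no such model.

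Our starting point is that, given the true state and the action, the outcome of a transition is independent of the history. One transition is therefore a valid training example for a history-state critic at *every* history. In this work,

(a) we prove exponential lower bounds for learners that lack this form of reuse, including learners given the exact belief (Theorems 4.1 and 4.2);

(b) we introduce *history relabeling* and prove regret $\tilde O(\sqrt{CK\log N})$ over $K$ episodes, with no condition on observability, memory length, or the number of states and observations (Theorem 5.4, our main result);

(c) we extend the method to evaluating all actors at once, to logged data that cover only latent states, and to simulators with resets, where one realizable critic replaces completeness (Theorems 5.5–5.7);

(d) we show that the rate in (b) is optimal up to logarithms even under full observability (Theorem 6.1).

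The actor class is arbitrary. By taking it to consist of decentralized joint policies, the positive results also apply to centralized training in cooperative multi-agent problems.

## 2 Related Work

Lambrechts et al. [14] show that the state removes an aliasing term from the error of linear critics built on a fixed agent memory. Louette et al. [16] show that the critic may read the actor's memory instead of the history. Neither work addresses exploration.

Lee et al. [15] prove polynomial sample complexity when states are revealed in hindsight, for tabular POMDPs and for realizable transition and emission classes under a rank condition. Cai et al. [7] obtain computational guarantees for deterministic filters and for tabular observable POMDPs. Amortila et al. [2] transfer MDP guarantees to problems where each observation determines the state. Without states, general POMDPs need exponentially many episodes [12], and value-based methods use observability and short memory [22]. Zhang and Jiang [26] show that history-dependent policies cannot be evaluated efficiently by querying them only at logged histories. To our knowledge, ours is the first guarantee for general POMDPs with general value function approximation whose coverage requirement involves only the latent state.

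Our method builds on several ideas from fully observable RL: the difference of squared losses of Antos et al. [4], the optimistic selection of GOLF [11], the coverability coefficient of Xie et al. [25], and Bellman-consistent pessimism [24]. Mhammedi et al. [17] show that resets can replace completeness in MDPs. Transitions have also been relabeled with other goals [3] and other reward-machine states [21], and comparing two hypotheses where they differ is classical in density estimation [8]. The new ingredients here are a relabeling rule that controls the Bellman error at all histories at once (Lemma 5.1), and a change-of-measure bound for whole trajectories (Lemma 5.3).

## 3 Background

This section fixes the model, the critics, and the two parameters $C$ and $N$.

**Notation.** We write $x\wedge y=\min(x,y)$ and $[d]=\{1,\dots,d\}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors.

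### 3.1 POMDPs

A POMDP has horizon $H$, finite action and observation sets $\mathcal A$ and $\mathcal O$, and disjoint finite layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. Taking action $a$ in $s\in\mathcal S_t$ produces a reward, an observation and a next state $(r,o,s')\sim P(\cdot\mid s,a)$, with $s'\in\mathcal S_{t+1}$. Rewards are nonnegative and sum to at most $1$ along any path.

The history $h_t\in\mathcal H_t=(\mathcal A\times\mathcal O)^t$ lists past actions and observations. A policy, or *actor*, $\pi(a;h)$ depends only on the history, and $J(\pi)$ is its expected return. The belief $b(h)$ is the distribution of the state given $h$. A pair $(h,s)$ is *realizable* if it has positive probability under some policy. After each training episode, the learner receives its transitions $(s,a,r,o,s')$.

### 3.2 History-State Critics

A *critic* assigns a value $f(h,s,a)\in[0,1]$ to every $h\in\mathcal H_t$, $s\in\mathcal S_t$ and $a\in\mathcal A$, for $t<H$. Write $f(h,s,\pi)=\sum_a\pi(a;h)f(h,s,a)$, taken to be $0$ at $t=H$. The critic's prediction of $J(\pi)$ is $v(\pi,f)=f(\emptyset,s_0,\pi)$. The Bellman operator is

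$$
(\mathcal T^\pi f)(h,s,a)=\mathbb E_{r,o,s'\mid s,a}\big[r+f(hao,s',\pi)\big]. \tag{1}
$$

Its unique fixed point is the history-state value $Q^\pi$ of [6], and $v(\pi,Q^\pi)=J(\pi)$. The distribution in (1) does not involve $h$, so these definitions make sense whether or not $(h,s)$ is realizable.

### 3.3 Function Approximation and Coverage

The learner is given a finite set $\mathcal F$ of actor-critic pairs $(\pi,f)$, and a finite set $\mathcal G$ of auxiliary critics, which may take values in $[0,2]$. Let $\Pi$ be the set of actors in $\mathcal F$, and let $N=|\mathcal F||\mathcal G|$. We use the standard completeness condition [11], applied to (1).

**Assumption 3.1 (Completeness).** For a known $\zeta\ge0$ and every $(\pi,f)\in\mathcal F$, some $g\in\mathcal G$ satisfies $\|g-\mathcal T^\pi f\|_\infty\le\zeta$.

A pair is *consistent* if $\|f-\mathcal T^\pi f\|_\infty\le\zeta$. For $\zeta=0$ this means $f=Q^\pi$. Allowing $\zeta>0$ accommodates misspecification and finite covers of parametric classes.

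Let $d^\pi(s,a)$ be the probability that $\pi$ visits $s$ and takes $a$ there. The *latent coverability* is

$$
C=\sum_{s,a}\ \max_{\pi\in\Pi}d^\pi(s,a).
$$

It satisfies $H\le C\le HC_{\rm cov}$, where $C_{\rm cov}$ is the coverability coefficient [25] of the underlying MDP.

For example, if the state transitions have rank $d$, then $C\le Hd|\mathcal A|$ for any number of states. Indeed, the state distributions at each layer span at most $d$ dimensions. A basis of maximal volume among them expresses each one with coefficients in $[-1,1]$, so the sum of the basis dominates them all.

## 4 Theory of Critics on Observed Histories

One can apply MDP theory to a POMDP by treating $(h,s)$ as the state. The resulting bounds require coverage of histories, which can be exponentially harder than coverage of states. In this section, we show that this is a real obstacle for several natural kinds of learner.

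**Methodology.** Each lower bound uses a family of POMDPs with two actions and a single, uninformative observation, so a history is a word of actions. The classes $\mathcal F$ and $\mathcal G$ are common to the family, and both $C$ and $\log N$ are $O(H)$. The learner knows the family, runs $K$ episodes, and outputs any policy $\hat\pi$.

### 4.1 Beliefs and Observed History-State Pairs

Call a learner *factual* if it does not read the state directly, but receives at each step the reward, the exact belief $b(h_t)$, and the values $\phi(h_t,s_t,a)$ for all actions $a$ and all critics $\phi$ in $\mathcal F$ or $\mathcal G$.

Access through critic values is a standard way to formalize model-free learning [20]. A factual learner can compute every temporal-difference error of these critics along its trajectories. Any algorithm that sees no states is also factual, even if it is given unlimited samples from its beliefs.

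**Theorem 4.1.** *Let $n\ge1$ and $H=2n+3$. There are a family of POMDPs and classes with $N\le2^{2n+1}$ such that, in every member, $C\le4H$, Assumption 3.1 holds with $\zeta=0$, and some consistent pair has $J(\pi)=1$. For every factual learner, some member has*

$$
\mathbb E\,J(\hat\pi)\le\frac12+\frac{K+1}{2^{n+1}}.
$$

*Proof.* The family is indexed by $\theta\in\mathbb F_2^n$. States in layers $1,\dots,H-1$ are pairs $(x,z)\in\mathbb F_2^n\times\mathbb F_2$, and $\mathcal A=\{0,1\}$.

- Step $0$ moves to $(x,0)$, with $x$ uniform.
- For $j\in[n]$, steps $j$ and $n+1+j$ map $(x,z)$ to $(x,z+ax_j)$.
- Step $n+1$ draws a uniform $x'$ and maps $(x,z)$ to $(x',z+\langle x+x',\theta\rangle)$.
- Step $2n+2$ pays $a\cdot\mathbf 1[z=0]$. There are no other rewards.

If the two blocks of $n$ actions are $u$ and $u'$, the final bit is $z=\langle x,u+\theta\rangle+\langle x',u'+\theta\rangle$. Thus $u=u'=\theta$ permits return $1$, while $u\ne\theta$ gives expected return at most $1/2$. Under every policy, each state $(x,z)$ has probability at most $2^{-n}$, so $C\le4H$.

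Let $\pi_u$ play the word $w_u=(0,u,0,u)$, and then play $1$ if and only if its history equals $w_u$. Let $f_u$ be $Q^{\pi_u}$ in the POMDP with $\theta=u$, and let $\mathcal F=\{(\pi_u,f_u)\}_u$. Before the last step, $f_u(h,s,a)=0$ unless $ha$ is a prefix of $w_u$. On such prefixes, $f_u=1$ at step $0$, and

$$
f_u(h,(x,z),a)=\mathbf 1\Big[z=\sum_{1\le j<t}u_jx_j\Big]\qquad\text{at steps }1\le t\le n+1. \tag{2}
$$

Only step $n+1$ depends on $\theta$. Hence $\mathcal T^{\pi_u}f_u=f_u$ at all other steps, and also at that step if $\theta=u$. If $\theta\neq u$, its value at step $n+1$ is $\frac12\mathbf 1[ha\text{ is a prefix of }w_u]$, because $\langle x',u+\theta\rangle$ is uniform. Call this modified function $g_u$. Then $\mathcal G=\{f_u,g_u\}_u$ is complete for every $\theta$, and $(\pi_\theta,f_\theta)$ is consistent.

Now consider a reference POMDP in which step $n+1$ draws a uniform state. Until that transition, the beliefs do not depend on $\theta$. The true state satisfies $z=\sum_{1\le j<t}a_jx_j$, so by (2) all revealed critic values are functions of the learner's own actions. Hence $x$ remains uniform given what the learner has seen.

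If the first block is $u\ne\theta$, the next state $(x',\langle x,u+\theta\rangle+\langle x',\theta\rangle)$ is therefore uniform, and so is the next belief. The rest of the episode is distributed as in the reference POMDP. We can thus couple the two runs until the learner first plays $u=\theta$.

Draw $\theta$ uniformly. The reference run, followed by one execution of $\hat\pi$, tries at most $K+1$ first blocks and is independent of $\theta$. It hits $\theta$ with probability at most $(K+1)2^{-n}$. Otherwise the final expected return is at most $1/2$. ∎

### 4.2 History Critics

Next we reveal the states in full and place no restriction on the learner, but supply critics that depend only on the history. The construction is a combination lock with hidden labels, a standard device (see, e.g., [13]).

**Theorem 4.2.** *There are a family of POMDPs with $C\le4H$ and classes of state-independent critics with $N\le8^H$ such that, in every member, completeness and the consistency of a pair with $J(\pi)=1$ hold exactly at all realizable $(h,s)$. For every learner, even one that observes the states, some member has $\mathbb E\,J(\hat\pi)\le(K+2)2^{-H}$.*

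Averaging over $s\sim b(h)$ shows that these classes are also complete for the usual Bellman operator on histories.

*Proof.* Let $\theta=(\theta_0,\dots,\theta_{H-1})\in\{0,1\}^H$ and $D=H8^H$. For $1\le t<H$, the state is $\sigma_t(c_t,j_t)$, where $\sigma_t:\{0,1\}\times[D]\to\mathcal S_t$ is an unknown bijection and $j_t$ is drawn afresh and uniformly. The flag obeys $c_0=1$ and $c_{t+1}=c_t\mathbf 1[a_t=\theta_t]$. The only reward is $c_H$, paid at the last step. Each of these states has probability at most $1/D$, so $C\le4H$.

Let $\pi_u$ play the word $u\in\{0,1\}^H$, and pair it with $f_u(h,s,a)=\mathbf 1[ha\text{ is a prefix of }u]$. Before the last step, $\mathcal T^{\pi_u}f_u=f_u$. At the last step, it equals $\mathbf 1[ha=\theta]$ on realizable pairs. One state-independent auxiliary critic for each $(u,\theta)$ therefore suffices, and $(\pi_\theta,f_\theta)$ is consistent on realizable pairs.

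We may assume $K\le2^H$. Draw $\theta$ and the $\sigma_t$ uniformly. Except with probability $HK^2/D\le2^{-H}$, no index $j_t$ repeats within a layer during training. In that case each new state is uniform among the unseen states of its layer, whatever its flag. Until it plays $\theta$, the learner thus sees zero rewards and states whose distribution does not depend on $\theta$. Its $K$ episodes and one execution of $\hat\pi$ include $\theta$ with probability at most $(K+1)2^{-H}$. ∎

## 5 Relabeled Asymmetric Actor-Critic

In this section, we remove the obstacle by testing critics at histories of our choice. Given critics $f,g$, a state $s\in\mathcal S_t$ and an action $a$, fix a history at which the critics disagree most,

$$
h^{f,g}(s,a)\in\arg\max_{h\in\mathcal H_t}\big|f(h,s,a)-g(h,s,a)\big|.
$$

For a transition $(s,a,r,o,s')$, discard the history that actually occurred and use $h=h^{f,g}(s,a)$. Define the target and the loss

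$$
y=r+f(hao,s',\pi),\qquad \ell_{\pi,f,g}=\big(f(h,s,a)-y\big)^2-\big(g(h,s,a)-y\big)^2 .
$$

The new history does not depend on the outcome $(r,o,s')$, so $y$ is unbiased for $\mathcal T^\pi f(h,s,a)$. For $\delta\in(0,1)$, set

$$
L=\log(3N/\delta),\qquad \Lambda=L+HK\zeta^2 .
$$

**Algorithm 1.** Start with $\mathcal F_0=\mathcal F$. For $k=1,\dots,K$:

1. Choose $(\pi_k,f_k)\in\mathcal F_{k-1}$ maximizing $v(\pi,f)$, or any pair if this set is empty.
2. Run $\pi_k$ for one episode and store its transitions.
3. Let $\mathcal F_k$ contain the pairs $(\pi,f)\in\mathcal F_{k-1}$ with $\max_{g\in\mathcal G}\sum\ell_{\pi,f,g}\le4\Lambda$, where the sum is over all stored transitions.

The algorithm uses no beliefs, no model and no knowledge of $C$. It reads states only through critic values.

### 5.1 Bellman Error at All Histories

For a pair $(\pi,f)$, define the worst Bellman error over all histories,

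$$
e_{\pi,f}(s,a)=1\wedge\max_{h}\big|(f-\mathcal T^\pi f)(h,s,a)\big| .
$$

This is a function of the latent state and action only. The next lemma controls it without a union bound over histories. Let $\mathbb E_i$ denote expectation over episode $i$ given the earlier episodes.

**Lemma 5.1.** *Suppose Assumption 3.1 holds, and apply step 3 to $K$ episodes collected by any adaptive rule, which may use the states. With probability at least $1-\delta$, for all $k\le K$:*

*(a) every consistent pair of $\mathcal F$ belongs to $\mathcal F_k$;*

*(b) every $(\pi,f)\in\mathcal F_k$ satisfies $\sum_{i\le k}\mathbb E_i\big[1\wedge\sum_t e_{\pi,f}(s_t,a_t)^2\big]\le132\Lambda$.*

*Proof.* Fix $(\pi,f)$ and $g$. For each transition, evaluate all critics at $(h^{f,g}(s,a),s,a)$, and put $\Delta=f-g$ and $\xi=y-\mathcal T^\pi f$. Expanding the squares gives

$$
\ell=-\Delta^2+2\Delta(f-\mathcal T^\pi f)-2\Delta\xi=\Delta^2+2\Delta(g-\mathcal T^\pi f)-2\Delta\xi. \tag{3}
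$$

Given the past and $(s,a)$, the number $\Delta$ is fixed, while $\xi$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, $\exp\sum(\pm\Delta\xi/2-\Delta^2/8)$ is a supermartingale for either sign. By Ville's inequality, except with probability $2\exp(-L)$, at all times

$$
\Big|\sum2\Delta\xi\Big|\le\tfrac12\sum\Delta^2+4L. \tag{4}
$$

Let $X_i=1\wedge\sum_te_{\pi,f}(s_t,a_t)^2$ in episode $i$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(\mathbb E_iX_i/2-X_i)$ is also a supermartingale. Except with probability $\exp(-L)$, for all $k$,

$$
\sum_{i\le k}\mathbb E_iX_i\le2\sum_{i\le k}X_i+2L. \tag{5}
$$

With probability at least $1-3N\exp(-L)=1-\delta$, both (4) and (5) hold for all $(\pi,f)$ and $g$.

For (a), consistency and the first form of (3) give $\ell\le-\Delta^2/2+2\zeta^2-2\Delta\xi$. By (4), $\sum\ell\le4L+2HK\zeta^2\le4\Lambda$ for every $g$.

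For (b), take $g$ from Assumption 3.1. The second form of (3) gives $\ell\ge3\Delta^2/4-4\zeta^2-2\Delta\xi$. For a surviving pair, (4) then yields

$$
4\Lambda\ge\sum\ell\ge\tfrac14\sum\Delta^2-4\Lambda,
$$

so $\sum\Delta^2\le32\Lambda$. The relabeled history maximizes $|f-g|$, and therefore $e_{\pi,f}(s,a)\le|\Delta|+\zeta$. It follows that $\sum_{i\le k}X_i\le64\Lambda+2HK\zeta^2$, and (5) completes the proof. ∎

**Lemma 5.2.** *Every pair satisfies*

$$
|v(\pi,f)-J(\pi)|\le2\,\mathbb E^\pi\Big[1\wedge\sum_te_{\pi,f}(s_t,a_t)\Big].
$$

*A consistent pair also satisfies $|v(\pi,f)-J(\pi)|\le H\zeta$.*

*Proof.* Run $\pi$. Let $e_t=e_{\pi,f}(s_t,a_t)$ and $D_t=|f-Q^\pi|(h_t,s_t,a_t)\le1$, with $D_H=0$. The quantity to be bounded is at most $\mathbb ED_0$.

We have $f-Q^\pi=(f-\mathcal T^\pi f)+(\mathcal T^\pi f-\mathcal T^\pi Q^\pi)$. Together with $D_t\le1$, this gives $D_t\le e_t+\mathbb E[D_{t+1}\mid\text{trajectory through }a_t]$. Thus $D_t+\sum_{j<t}e_j$ is a submartingale. Stopping at $H$ proves the second claim.

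For the first, let $\tau$ be the first $t<H$ with $\sum_{j\le t}e_j\ge1$, or $H$ if there is none. Then $\mathbb ED_0\le\mathbb E[D_\tau+\sum_{j<\tau}e_j]$, and each of the two terms is at most $1\wedge\sum_te_t$. ∎

### 5.2 Online Learning

Lemma 5.1 bounds errors under past policies, whereas Lemma 5.2 needs them under the current policy. The following deterministic lemma connects the two. Applying a coverability bound to each layer separately would lose a factor of up to $\sqrt H$.

**Lemma 5.3.** *Let $\pi_1,\dots,\pi_K\in\Pi$, and let $e_1,\dots,e_K$ map state-action pairs $x=(s,a)$ to $[0,1]$. Suppose that $\sum_{i<k}\mathbb E^{\pi_i}\big[1\wedge\sum_te_k(x_t)^2\big]\le B$ for every $k$. Then*

$$
\sum_{k=1}^K\mathbb E^{\pi_k}\Big[1\wedge\sum_te_k(x_t)\Big]\le\sqrt{(B+2)\,CK\log(3HK)} .
$$

*Proof.* Let $\mu(x)=\max_{\pi\in\Pi}d^\pi(x)$, and ignore pairs with $\mu(x)=0$. Call step $t$ of a trajectory *$k$-active* if $\sum_{j<t}e_k(x_j)<1$. On every trajectory,

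$$
1\wedge\sum_te_k(x_t)\ \le\sum_{t\ k\text{-active}}e_k(x_t)\ \le\ 2. \tag{6}
$$

Let $\rho_k(x)\le\mu(x)$ be the probability that $\pi_k$ visits $x$ at a $k$-active step. Define the symmetric array

$$
\Gamma_{ik}=\sum_x\frac{\rho_i(x)\rho_k(x)}{\mu(x)}\big(e_i(x)\wedge e_k(x)\big)^2 .
$$

Using $\rho_k\le\mu$ and then the upper bound in (6) for index $i$,

$$
\Gamma_{ik}\le\mathbb E^{\pi_i}\Big[\sum_{t\ i\text{-active}}(e_i\wedge e_k)(x_t)^2\Big]\le2\,\mathbb E^{\pi_i}\Big[1\wedge\sum_te_k(x_t)^2\Big].
$$

Hence $\sum_{i<k}\Gamma_{ik}\le2B$ and $\Gamma_{kk}\le2$ for each $k$. By symmetry, $\sum_{i,k}\Gamma_{ik}\le(4B+2)K$.

For $\eta\in[0,1]$, put $W(x,\eta)=\sum_k\rho_k(x)\mathbf 1[e_k(x)>\eta]$ and $W(\eta)=\sum_xW(x,\eta)\le HK$. The identity $(p\wedge q)^2=\int_0^12\eta\,\mathbf 1[p>\eta]\mathbf 1[q>\eta]\,d\eta$ and Cauchy–Schwarz give

$$
\sum_{i,k}\Gamma_{ik}=\int_0^12\eta\sum_x\frac{W(x,\eta)^2}{\mu(x)}\,d\eta\ \ge\ \frac2C\int_0^1\eta\,W(\eta)^2\,d\eta .
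$$

Thus $\int_0^1\eta W(\eta)^2d\eta\le(2B+1)CK$.

By (6), the sum in the lemma is at most $\sum_{k,x}\rho_k(x)e_k(x)=\int_0^1W(\eta)\,d\eta$. Split this integral at $\eta_0=(HK)^{-1/2}$ and apply Cauchy–Schwarz to the upper part:

$$
\int_0^1W\le\eta_0HK+\Big(\int_{\eta_0}^1\frac{d\eta}{\eta}\Big)^{1/2}\Big(\int_0^1\eta W^2\Big)^{1/2}\le\sqrt{HK}+\sqrt{(B+\tfrac12)CK\log(HK)} .
$$

The claim follows from $H\le C$ and $1+\sqrt{pq}\le\sqrt{(1+p)(1+q)}$. ∎

**Theorem 5.4 (Asymmetric Regret Bound).** *In any POMDP satisfying Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 achieves*

$$
\sum_{k=1}^K\big(J(\pi^*)-J(\pi_k)\big)\le25\sqrt{CK\big(\log(3N/\delta)+HK\zeta^2\big)\log(3HK)}
$$

*for every consistent pair $(\pi^*,f^*)\in\mathcal F$.*

*Proof.* Work on the event of Lemma 5.1. The pair $(\pi^*,f^*)$ always survives, so step 1 and Lemma 5.2 give

$$
J(\pi^*)-J(\pi_k)\le H\zeta+v(\pi_k,f_k)-J(\pi_k)\le H\zeta+2\,\mathbb E^{\pi_k}\Big[1\wedge\sum_te_{\pi_k,f_k}(s_t,a_t)\Big].
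$$

Since $(\pi_k,f_k)\in\mathcal F_{k-1}$, Lemma 5.3 applies with $e_k=e_{\pi_k,f_k}$ and $B=132\Lambda$. As $\Lambda\ge1$, the regret is at most $HK\zeta+2\sqrt{134\Lambda CK\log(3HK)}$. Finally, $HK\zeta\le\sqrt{CK\Lambda}$. ∎

For $\zeta=0$, a uniformly chosen iterate has expected return within $\varepsilon$ of $J(\pi^*)$ after $\tilde O(C\log(N/\delta)/\varepsilon^2)$ episodes. Misspecification adds $\tilde O(\zeta\sqrt{CH})$ to the error.

The proofs are unchanged if, for each $s$, every maximum over $h$ is restricted to a *known* set containing the histories realizable with $s$. Completeness and consistency are then needed only on those sets. Theorem 4.2 shows that this fails for unknown sets.

The same number of episodes suffices to evaluate all actors at once. Define the *width* of $\pi$ as the largest difference between its predictions $v(\pi,f)$ over surviving pairs $(\pi,f)$.

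**Theorem 5.5.** *Suppose Assumption 3.1 holds and every $\pi\in\Pi$ belongs to a consistent pair of $\mathcal F$. In step 1, choose an actor of largest width. With probability at least $1-\delta$, every actor appears in $\mathcal F_K$, and every $(\pi,f)\in\mathcal F_K$ satisfies*

$$
|v(\pi,f)-J(\pi)|\le48\sqrt{C\Lambda\log(3HK)/K}.
$$

*Proof.* Work on the event of Lemma 5.1, so that all consistent pairs survive. For the analysis, let $(\pi_k,f_k)\in\mathcal F_{k-1}$ be the pair with actor $\pi_k$ whose prediction is farthest from $J(\pi_k)$. The selected width is at most $2|v(\pi_k,f_k)-J(\pi_k)|$. By Lemmas 5.2 and 5.3, the selected widths sum to at most $4\sqrt{134\Lambda CK\log(3HK)}$. Widths never increase, so each final width is at most their average. Comparing with a consistent critic adds $H\zeta\le\sqrt{C\Lambda/K}$. ∎

### 5.3 Learning from Logged Data

Suppose we have $K$ independent episodes from an unknown behavior policy $\beta$, which may depend on both states and histories. Let $\kappa(\pi)=\max_{s,a}d^\pi(s,a)/d^\beta(s,a)$, with $0/0=0$. Apply step 3 to the data, and let $\hat\pi$ maximize $\min\{v(\pi,f):(\pi,f)\in\mathcal F_K\}$ over the surviving actors.

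**Theorem 5.6.** *Suppose Assumption 3.1 holds and every $\pi\in\Pi$ belongs to a consistent pair of $\mathcal F$. With probability at least $1-\delta$, for every $\pi\in\Pi$,*

$$
J(\pi)-J(\hat\pi)\le47\sqrt{H\kappa(\pi)\Lambda/K}.
$$

*Proof.* Work on the event of Lemma 5.1. Fix $(\pi,f)\in\mathcal F_K$ with $\kappa=\kappa(\pi)<\infty$. Let $e_t=e_{\pi,f}(s_t,a_t)$, $w_t=(d^\pi/d^\beta)(s_t,a_t)$ and $p=132\Lambda/K$.

Let $E$ be the event $\sum_te_t^2\le1$. Lemma 5.1(b) gives $\mathbb E^\beta[\mathbf 1_E\sum_te_t^2]\le p$ and $\Pr^\beta(E^c)\le p$. Also $\mathbb E^\beta\sum_tw_t^2\le H\kappa$. Applying Cauchy–Schwarz on $E$, and $\sum_t w_te_t\le H\kappa$ on its complement,

$$
\mathbb E^\pi\sum_te_t=\mathbb E^\beta\sum_tw_te_t\le\sqrt{H\kappa p}+H\kappa p .
$$

Since $1\wedge(\sqrt q+q)\le2\sqrt q$, Lemma 5.2 gives $|v(\pi,f)-J(\pi)|\le4\sqrt{H\kappa p}\le46\sqrt{H\kappa\Lambda/K}$.

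A consistent critic of $\hat\pi$ survives, so $J(\hat\pi)+H\zeta$ is at least the smallest prediction for $\hat\pi$. That is in turn at least the smallest prediction for $\pi$. Finally, $H\zeta\le\sqrt{H\kappa\Lambda/K}$ because $\kappa\ge1$. ∎

The histories generated by $\pi$ need never appear in the log. Only its latent states and actions must be covered.

### 5.4 Learning with Resets

Many simulators that expose their state can also restore it. In that case we need neither completeness nor auxiliary critics, at the price of a factor polynomial in $H$, $\log|\mathcal F|$ and $\log(|\mathcal A||\mathcal O|)$.

**Theorem 5.7.** *Suppose $(\pi^*,Q^{\pi^*})\in\mathcal F$, and the learner can draw fresh transitions from state-action pairs it has visited. Let $L'=\log(4HK|\mathcal F|/\delta)+H\log(|\mathcal A||\mathcal O|)$. There is an algorithm that draws $O(\log(HKL'))$ extra transitions per step in expectation and, with probability at least $1-\delta$, achieves*

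$$
\sum_{k=1}^K\big(J(\pi^*)-J(\pi_k)\big)\le10\sqrt{CKL'\log(2|\mathcal F|/\delta)\log(3HK)} .
$$

The proof is in Appendix A.

### 5.5 Interpretations of State

**State as a Feature.** Baisero and Amato [6] observe that replacing $s$ by $\tilde s\sim b(h)$ in a history-state value changes neither its bias nor its variance. This equivalence does not extend to learning. On the family of Theorem 4.1, Algorithm 1 reaches expected return $0.9$ in $\tilde O(H^2)$ episodes. A learner given exact beliefs in place of states needs $2^{\Omega(H)}$.

**State as a Separator.** The true state separates the past from the next outcome: $(r,o,s')$ is drawn from $P(\cdot\mid s,a)$ whatever the history was. A state sampled from the belief lacks this property, because the outcome is independent of it given $(h,a)$. Separation is what allows the outcome to be attached to another history. A history-state critic can exploit it, since it takes the two as separate inputs.

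## 6 Evaluation

Our evaluation is analytical. We compare Theorem 5.4 with the best that any learner can achieve under full observability. The construction combines standard bandit lower bounds [1, 5] with a waiting action [9].

**Theorem 6.1.** *Let $H\ge2$, $C_0\ge6H$, $N_0\ge C_0^3$ and $K\ge C_0\log N_0/\log C_0$. There are a family of fully observable problems and classes with $N\le N_0$ such that, in every member, $C\le C_0$, Assumption 3.1 holds with $\zeta=0$, and an optimal policy belongs to a consistent pair. For a uniformly random member, any policy computed from at most $K$ adaptive episodes has expected suboptimality at least*

$$
\frac1{300}\sqrt{\frac{C_0\log N_0}{K\log C_0}} .
$$

*The expected regret over $K$ episodes is therefore at least $K$ times this quantity.*

*Proof.* Put $A=\lfloor C_0/(6(H-1))\rfloor$, $m=(H-1)A$ and $d=\lfloor\log N_0/(3\log C_0)\rfloor$. Then $C_0/12<m\le C_0/6$, $m\ge2$, $d\ge\log N_0/(6\log C_0)$ and $dm\le K$. Let $\varepsilon=\frac18\sqrt{dm/K}$.

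Step $0$ draws a uniform context $c\in[d]$. At each later step, the agent either waits or pulls one of $A$ arms specific to that step, so there are $m$ arms in all. Pulling pays a Bernoulli reward and leads to a rewardless chain. The state is observed; it is the context before the pull and a single symbol afterwards. In member $\theta\in[m]^d$, arm $\theta_c$ has mean $\frac12+\varepsilon$ in context $c$, and all other arms have mean $\frac12$.

For $u\in[m]^d$, let $\pi_u$ pull arm $u_c$ in context $c$ and otherwise wait. Pair it with its value $f_u$ in member $u$. Let $\mathcal G$ contain $\mathcal T^{\pi_u}f_u$ for every $u$ and every member. Then $N\le m^{3d}\le N_0$ and $C\le1+(H-1)(A+2)\le6m\le C_0$.

Fix $c$ and the other coordinates of $\theta$. Let $\Pr_j$ be the law of the data when $\theta_c=j$, and $\Pr_0$ the law when all arms in context $c$ have mean $\frac12$. Let $n_j$ count the pulls of arm $j$ in context $c$. Then $\sum_j\mathbb E_0n_j\le K/d$, and the chain rule gives $\mathrm{KL}(\Pr_0\|\Pr_j)\le4\varepsilon^2\mathbb E_0n_j$.

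Let $q_j$ be the probability that the computed policy pulls $j$ in context $c$, so that $\sum_jq_j\le1$. By Pinsker's and Jensen's inequalities,

$$
\frac1m\sum_j\mathbb E_jq_j\le\frac1m+\sqrt{\frac{2\varepsilon^2K}{dm}}\le\frac34 .
$$

Failing to pull $\theta_c$ costs at least $\varepsilon$. Averaging over $c$ and $\theta$, the expected suboptimality is at least $\varepsilon/4=\frac1{32}\sqrt{dm/K}$. The claim follows from $dm\ge C_0\log N_0/(72\log C_0)$. ∎

### 6.1 Results and Discussion

Theorems 5.4 and 6.1 determine the minimax sample complexity under exact completeness as

$$
\tilde\Theta\big(C\log N/\varepsilon^2\big),
$$

both for all POMDPs with privileged state and for the fully observable ones among them. Partial observability matters only through the size of the classes needed to represent actors and critics. When $C$ and $\log N$ are $O(H)$ and the accuracy is constant, our results compare as follows.

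| Training signal | Critics are complete on | Episodes |
|---|---|---|
| Exact beliefs, and critic values at observed pairs | all pairs | $2^{\Omega(H)}$ (Theorem 4.1) |
| True states | realizable pairs only | $2^{\Omega(H)}$ (Theorem 4.2) |
| True states, with relabeling | all pairs | $\tilde O(H^2)$ (Theorem 5.4) |

**Model Classes.** A finite class $\mathcal M$ containing the true POMDP always yields complete classes. Pair an optimal policy of each model with its value in that model, and let $\mathcal G$ contain the Bellman backups of these pairs under every model. Then $N\le|\mathcal M|^3$. Theorem 5.4 gives regret $\tilde O(\sqrt{CK\log|\mathcal M|})$ against the best history-dependent policy, without the rank condition of [15].

**Full Observability.** If the observation is the next state, the critics ignore the history, and the actors are greedy, Assumption 3.1 becomes ordinary Bellman completeness. It thus covers classes that do not determine a model. In this case Theorem 5.4 gives $\tilde O(\sqrt{HC_{\rm cov}K\log N})$, a factor $\sqrt H$ below the bound stated in [25]. For classes that are products over time steps, that factor can also be saved by counting each step separately. Lemma 5.3 needs no product structure, which matters for recurrent models with shared parameters.

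## 7 Conclusions

Privileged state lets a history-state critic learn about every history from each transition. With relabeling and completeness, model-free learning in an arbitrary POMDP has the same minimax rate, up to logarithms, as learning under full observability. Exact beliefs, history critics, and training only on observed histories can each be exponentially worse.

These results are statistical. Algorithm 1 searches over actors, critics and histories, and planning is PSPACE-hard even in a known POMDP [18]. Completeness at unobserved history-state pairs is a substantive assumption, although Theorem 4.2 shows that it cannot simply be dropped and Theorem 5.7 shows that resets can replace it. We do not analyze the optimization dynamics of the on-policy method of [6]. A natural next step is to test approximate relabeling with neural critics, by searching for the memory state at which two critics disagree most.

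## A Proof of Theorem 5.7

We use a randomized form of the harmonic sample allocation of Xi and Xie [23]. Keep steps 1 and 2 of Algorithm 1, and replace step 3 as follows.

Let $\bar m=\lceil9L'HK\rceil$. For each $(s,a)$ visited in the latest episode, independently draw $m\in[\bar m]$ with $\Pr(m\ge j)=1/j$ for $j\le\bar m$. Then draw $m$ fresh transitions $(r_j,o_j,s_j')$ from $(s,a)$. Discard $(\pi,f)$ if, for some history $h$ of the matching length,

$$
\Big|f(h,s,a)-\frac1m\sum_{j=1}^m\big(r_j+f(hao_j,s_j',\pi)\big)\Big|>\sqrt{2L'/m}.
$$

The expected number of extra transitions per step is $\sum_{j\le\bar m}1/j\le1+\log\bar m$.

By Hoeffding's inequality [10], each average is within $\sqrt{2L'/m}$ of $\mathcal T^\pi f(h,s,a)$, except with probability $2\exp(-L')$. There are at most $HK|\mathcal F|(|\mathcal A||\mathcal O|)^H$ averages, so all are this accurate with probability at least $1-\delta/2$. On this event, $(\pi^*,Q^{\pi^*})$ is never discarded.

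Fix a pair and write $e=e_{\pi,f}$. Call a visit *decisive* if $m\,e(s,a)^2>8L'$. On the same event, a decisive visit discards the pair.

If $e(s,a)^2\ge1/(HK)$, the smallest decisive $m$ is at most $9L'/e(s,a)^2\le\bar m$. Such a visit is therefore decisive with probability at least $e(s,a)^2/(9L')$. The other visits of an episode contribute at most $1/K$ to $\sum_te(s_t,a_t)^2$.

Let $p_i$ be the probability, given the past, that episode $i$ contains a decisive visit. The draws of $m$ are independent, and $1-\exp(-x)\ge(1\wedge x)/2$, so

$$
18L'p_i\ \ge\ \mathbb E^{\pi_i}\Big[1\wedge\sum_te(s_t,a_t)^2\Big]-\frac1K .
$$

The process $\mathbf 1[\text{no decisive visit in episodes }1,\dots,k]\cdot\exp\big(\sum_{i\le k}p_i\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$, every pair with no decisive visit so far has $\sum_{i\le k}p_i\le\log(2|\mathcal F|/\delta)$.

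On the intersection of the two events, the selected pairs satisfy the hypothesis of Lemma 5.3 with $B=18L'\log(2|\mathcal F|/\delta)+1$. Optimism and Lemma 5.2 bound the regret by

$$
2\sqrt{(B+2)CK\log(3HK)}\le10\sqrt{CKL'\log(2|\mathcal F|/\delta)\log(3HK)} .\qquad∎
$$
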